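# The Ratio 1/e for Non-Monotone Adaptive Submodular Maximization: A Faster Policy and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of adaptively choosing at most $k$ of $n$ items so as to maximize a non-negative, non-monotone adaptive submodular function. Tang (2020) obtained the ratio $1/e$ with $O(nk)$ value oracle queries, and the ratio $1/e-\epsilon$ with $O(n\epsilon^{-2}\log\epsilon^{-1})$ queries. We strengthen this in two ways. First, under the same assumptions, we obtain $1/e-\epsilon$ with $O(n\log^4\epsilon^{-1})$ queries, and the full ratio $1/e$ with $O(n\log^4k)$ queries. Second, we show that $1/e$ is optimal. For every fixed $\epsilon>0$, the ratio $1/e+\epsilon$ requires $\exp(\Omega(k^{1/13}))$ queries, even if the prior is known, computation is unlimited, and $k=n$.

## 1. Introduction

For a non-negative submodular set function under a cardinality constraint, the random greedy algorithm of Buchbinder et al. (2014) has ratio $1/e$ and makes $O(nk)$ queries. Following the sampling approach of Mirzasoleiman et al. (2015) for monotone functions, Buchbinder et al. (2017) reached $1/e-\epsilon$ with $O(n\epsilon^{-2}\log\epsilon^{-1})$ queries. Abdi et al. (2026) reach $1/e-O(\log^2k/k)$ with $4n+1$ queries. In this non-adaptive setting $1/e$ is not a barrier. The ratio $0.401$ is attainable (Buchbinder and Feldman 2024), and so is $1/2$ when there is no constraint (Buchbinder et al. 2015). For the continuous version of the problem, Aggarwal and Du (2026) obtain $2\sqrt3-3$.

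In the adaptive setting of Golovin and Krause (2011), each item has a random state that becomes visible only after the item is irrevocably selected. For example, an advertiser may learn how one customer responds before deciding whom to approach next. Gotovos et al. (2015) proved that adaptive random greedy has ratio $1/e$ for functions that are both adaptive submodular and pointwise submodular. Tang (2020) removed the pointwise assumption and carried the sampling algorithm of Buchbinder et al. (2017) over to this setting. Tang and Yuan (2022) obtain larger ratios for partially monotone functions. To our knowledge, Tang's bounds are still the best for the general problem, and it was not known whether $1/e$ can be exceeded.

**Our contributions.** We improve the dependence on $\epsilon$ exponentially, and we determine the best possible ratio.

| Ratio | Queries in Tang (2020) | Queries here |
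|---|---|---|
| $1/e-\epsilon$ | $O(n\epsilon^{-2}\log\epsilon^{-1})$ | $O(n\log^4\epsilon^{-1})$ (Theorem 1) |
| $1/e$ | $O(nk)$ | $O(n\log^4k)$ (Theorem 1) |
| $1/e+\epsilon$ | not addressed | $\exp(\Omega(k^{1/13}))$ are necessary (Theorem 2) |

Theorem 1 keeps the outer recurrence of Tang's analysis and uses a sequential test in the style of Wald (1945). Its new ingredient is a rule that decides how accurately each round must imitate random greedy.

Theorem 2 borrows the indistinguishability argument, and the use of a small concave correction, from Feige et al. (2011) and Vondrák (2013). It also uses secret sharing for general access structures (Ito et al. 1987). Its new ingredients are an instance in which adaptivity is worth a factor of $e$, and a way of hiding the useful observations inside a public prior.

## 2. Preliminaries

We write $x^+=\max\{x,0\}$ and $S+e=S\cup\{e\}$.

### 2.1. Items and States

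Let $E$ be a set of $n$ items and $O$ a set of states. A realization $\Phi\in O^E$ is drawn from a known prior. A partial realization $\psi$ assigns states to a set $\mathrm{dom}(\psi)\subseteq E$; we consider only those of positive probability. We write $\Phi\sim\psi$ if $\Phi$ extends $\psi$, and $\psi\subseteq\psi'$ if $\psi'$ extends $\psi$. The objective is a function $f:2^E\times O^E\to\mathbb R_{\ge0}$.

### 2.2. Policies and Problem Formulation

A policy $\pi$ selects items one at a time, using its earlier observations and its own random bits. Its value $f_{avg}(\pi)$ is the expectation of $f(A,\Phi)$, where $A$ is the final set. Given $k\le n$, let $\pi^{opt}$ be a best policy among those that select at most $k$ items. Let $\mathrm{OPT}$ be its value and $S^*$ its random final set. The policy $\pi@\pi'$ runs $\pi$ and then runs $\pi'$ from scratch, and so selects the union of their sets.

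### 2.3. Adaptive Submodularity and Monotonicity

A value oracle query returns
$$\Delta(e\mid\psi)=\mathbb E\big[f(\mathrm{dom}(\psi)+e,\Phi)-f(\mathrm{dom}(\psi),\Phi)\mid\Phi\sim\psi\big].$$
The function $f$ is *adaptive submodular* if $\Delta(e\mid\psi)\ge\Delta(e\mid\psi')$ whenever $\psi\subseteq\psi'$ and $e\notin\mathrm{dom}(\psi')$. It is *adaptive monotone* if all these marginals are non-negative. If a policy selects $e_j$ after observing $\psi^{j-1}$, then
$$f_{avg}(\pi)=\mathbb E f(\emptyset,\Phi)+\mathbb E\sum\nolimits_j\Delta(e_j\mid\psi^{j-1}).\tag{1}$$

Suppose that $\pi$ selects at most one item per round, and let $\pi_t$ consist of its first $t$ rounds. Put $F_t=f_{avg}(\pi_t)$ and $H_t=f_{avg}(\pi^{opt}@\pi_t)$. The *score* of $e$ in round $t$ is $x_t(e)=\Delta(e\mid\psi^{t-1})^+$, where $\psi^{t-1}$ is the observation before that round. Selected items have score zero. If $f$ is adaptive submodular, scores never increase, and so they never exceed $\mathrm{OPT}$. Put $X_t=\sum_{e\in S^*}x_t(e)$.

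The following facts come from Gotovos et al. (2015) and Tang (2020). We include the short proof.

**Lemma 1.** *Let $f$ be adaptive submodular.*

*(a) $H_{t-1}-F_{t-1}\le\mathbb EX_t$.*

*(b) If, given the history, round $t$ selects each item with probability at most $q$, then $H_t\ge(1-q)H_{t-1}$.*

*(c) If $f$ is also adaptive monotone, then $H_t\ge\mathrm{OPT}$.*

*Proof.* For (a), run $\pi^{opt}$ after $\pi_{t-1}$. Each new item $e$ contributes at most $x_t(e)$ to (1). For (c), apply (1) in the opposite order.

For (b), condition on the joint observation $\psi$ of $\pi^{opt}@\pi_{t-1}$ and on the random bits used so far. Let $U$ be the set of items with $\Delta(e\mid\psi)<0$. Adding the items of $U$ one by one, and using adaptive submodularity and $f\ge0$, gives
$$\sum_{e\in U}\Delta(e\mid\psi)\ge-\mathbb E[f(\mathrm{dom}(\psi),\Phi)\mid\Phi\sim\psi].$$
The expected change caused by round $t$ is at least $q$ times the left side. Now take expectations. $\square$

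## 3. A Faster Linear-Time Adaptive Policy

Random greedy picks uniformly among the $k$ best items. Sampling imitates this well except near rank $k$. Errors near rank $k$ matter only when two things happen together: the scores fall noticeably there, and $S^*$ nearly fills the top $k$. In that case the policy keeps selecting items of $S^*$, and each such selection makes room for more error later. High accuracy is therefore needed only while a drop in the scores is recent.

The case $k=1$ is solved exactly with $n$ queries, so let $k\ge2$. After adding at most $n$ dummy items of score zero, we may assume $n\ge2k$. For $\epsilon\in[0,1]$ put
$$\delta=c_0\max\{\epsilon,1/k\},\qquad\lambda=\ln(1/\delta),\qquad m=\lceil C_1\lambda n/k\rceil,\qquad T(a)=\delta k+(a/12-\lambda)^+.$$
We fix a large constant $C_1$, then a small constant $c_0$, then a large constant $C_2$. Constants hidden in $O(\delta)$ will not depend on $c_0$ or $C_2$.

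In each round, rank the items by decreasing score, breaking ties by index. A *draw* is a uniformly random item together with a uniform tag in $(0,1)$. Its *position* is its rank minus its tag. Positions are uniform on $(0,n)$, and the item of rank $i$ *covers* the interval $(i-1,i)$. The policy does not know positions, but it can compare two of them by querying the two items. Answers are stored within a round, so no round costs more than $n$ queries. To *offer* an item means to select it if its score is positive.

**Algorithm 1: Variable-Accuracy Policy $\pi^{va}$**

1. In each round $t\le t_0=\lfloor\delta k\rfloor$, make $\lfloor n/k\rfloor$ draws and offer the one of smallest position.
2. Query all items. Let $R$ be the mean of the $k$ largest scores, and put $\theta=\delta^2R$.
3. In each *main round* $t=t_0+1,\dots,k$:
   - (a) Halt if more than $C_2n\lambda^4$ queries have been made.
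   - (b) Make $m$ draws and sort them by position. The draws in places $\lceil0.85\,mk/n\rceil$ and $\lceil1.15\,mk/n\rceil$ are the *markers*. Denote their positions by $\alpha_t\le\beta_t$ and their scores by $h_t\ge\ell_t$.
   - (c) Let $a_t$ be the number of earlier main rounds $u$ with $\ell_u<h_t$. If $h_t\le\theta$ or $h_t=\ell_t$, put $d_t=k/10$. Otherwise put $\gamma_t=1-\ell_t/h_t$ and $d_t=\min\{k/10,\ T(a_t)/\gamma_t\}$.
   - (d) Offer the output of Algorithm 2, if there is one.

**Algorithm 2: Sampling with tolerance $d_t$**

1. Put $B=\lceil2\lambda k/d_t\rceil$ and $\kappa=k\sin(\pi/B)/(\pi/B)$.
2. Make up to $m$ fresh draws. Test each draw whose position is below $\beta_t$, and return the first that passes.
3. To test a draw, run a walk on the integers from $0$. In each step toss a fair coin. On heads, make a fresh draw and move up if its position is smaller than that of the tested draw. On tails, move down with probability $\kappa/n$. The test passes if the walk reaches $-B$ before $B$.

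**Theorem 1.** *If $f$ is adaptive submodular, then $f_{avg}(\pi^{va})\ge(1/e-\epsilon)\mathrm{OPT}$. On every run, $\pi^{va}$ makes $O(n\log^4(2\min\{k,1/\epsilon\}))$ queries. In particular, $\epsilon=0$ gives the ratio $1/e$ with $O(n\log^4k)$ queries. If $f$ is also adaptive monotone, the ratio is $1-1/e-\epsilon$.*

The query bound is enforced by step 3(a). For the ratio, we analyze the policy **without step 3(a)**, and show at the end that restoring this step costs little.

Let $\mathcal G_t$ consist of $\Phi$, $S^*$ and all random choices made before round $t$. Call a main round *accurate* if $\alpha_t\in[0.8k,0.9k]$ and $\beta_t\in[1.1k,1.2k]$. This event is independent of $\mathcal G_t$. By Chernoff's bound it has probability at least $1-\delta^6$ when $C_1$ is large. The next lemma is proved in the Appendix.

**Lemma 2.** *Condition on $\mathcal G_t$ for a main round $t$.*

*(a) Each item is returned with probability at most $(1+2\delta)/k$.*

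*(b) Given accurate markers, the returned position has density at least $(1-\delta)^2/k$ on $(0,k-d_t)$, and it lies in $(0,1.1k)$ with probability at least $(1-\delta)^2$.*

*(c) Given accurate markers, the round makes $O(n\lambda^2/d_t)$ queries in expectation. Inaccurate outcomes contribute $O(n/k)$ to the expected number of queries in the round.*

In a round $t\le t_0$, the offered position has density $(j/n)(1-\rho/n)^{j-1}$ at $\rho$, where $j=\lfloor n/k\rfloor$. This is at most $1/k$ everywhere and at least $1/(6k)$ on $(0,k)$. Scores only decrease, so each such round gains at least $\mathbb ER/6$ in expectation. Hence $t_0\,\mathbb ER\le6\,\mathrm{OPT}$. Since also $R\le\mathrm{OPT}$, we get
$$\mathbb ER\le7\,\mathrm{OPT}/(\delta k).\tag{2}$$
In every main round the $k$ largest scores sum to at most $kR$. Thus $X_t\le kR$, and $h_t\le2R$ if the round is accurate.

We first bound the number of queries.

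**Lemma 3.** *Given $\mathcal G_{t_0+1}$, the policy exceeds $C_2n\lambda^4$ queries with probability at most $\delta^2$.*

*Proof.* Fix a level $v$ and consider the main rounds with $\ell_t\le v<h_t$. The $j$-th of them has $a_t\ge j-1$. Since $\delta k\ge c_0$,
$$\sum_{t:\ \ell_t\le v<h_t}\frac1{T(a_t)}\le\sum_{j=0}^{k-1}\frac1{T(j)}\le\frac{12\lambda+2}{\delta k}+12\ln(1+1/\delta)=O(\lambda).\tag{3}$$

We claim that on every run $\sum1/d_t=O(\lambda^2)$, where the sum is over accurate rounds. Rounds with $d_t=k/10$ contribute at most $10$. All other rounds have $h_t>\theta$ and $1/d_t=\gamma_t/T(a_t)$. Those with $\ell_t\le\theta$ contribute $O(\lambda)$, by (3) with $v=\theta$. The rest satisfy $\theta<\ell_t<h_t\le2R$ and $\gamma_t\le\int_{\ell_t}^{h_t}dv/v$. Integrating (3) against $dv/v$ over $[\theta,2R]$ bounds their contribution by $O(\lambda)\ln(2/\delta^2)$. This proves the claim.

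Divide the cost of each main round by $n$, and split it into its accurate and inaccurate parts. Both lie in $[0,1]$. By Lemma 2(c), the means of the accurate parts, conditioned on $\mathcal G_t$ and the markers, sum to $O(\lambda^4)$ on every run. The means of the inaccurate parts, conditioned on $\mathcal G_t$, sum to $O(1)$.

A variable $Y\in[0,1]$ satisfies $\mathbb Ee^Y\le e^{2\mathbb EY}$. Applying this round by round, and then Markov's inequality, shows that each of the two totals exceeds twice its sum of means by $3\lambda$ with probability at most $\delta^3$. Steps 1 and 2 cost $O(n)$. $\square$

Next we show that the policy gains almost as much as the analysis of random greedy requires.

**Lemma 4.** *There are numbers $\epsilon_t\ge0$ with $\sum_t\epsilon_t=O(\delta)\mathrm{OPT}$ such that $\mathbb EX_t\le k(F_t-F_{t-1}+\epsilon_t)$ for every main round $t$.*

*Proof.* Let $g_t$ be the expected score selected in round $t$, given $\mathcal G_t$ and the markers. Then $\mathbb Eg_t=F_t-F_{t-1}$. Call a main round *rich* if the items of $S^*$ with positive score cover at least $0.3k$ of the interval $(0,0.9k)$. This is determined by $\mathcal G_t$. We use three counts, all taken just before round $t$:

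- $s_t$ is the number of selected items of $S^*$;
- $w_t$ is the number of rich main rounds;
- $i_t$ is the number of inaccurate main rounds.

*Step 1: comparison at each level.* Let round $t$ be accurate. For $v\ge0$, let $\nu(v)$ be the number of items with score above $v$, and let $\nu^*(v)$ be the number of these in $S^*$. Then $X_t=\int_0^\infty\nu^*(v)\,dv$ and $\nu^*(v)\le\min\{\nu(v),k-s_t\}$. Define
$$\Lambda(v)=\begin{cases}k&\text{if }\nu(v)\ge1.1k,\\ \min\{\nu(v),k-d_t\}&\text{otherwise.}\end{cases}$$
Lemma 2(b) gives $kg_t\ge(1-\delta)^2\int_0^\infty\Lambda(v)\,dv$. For $v<h_t$ we have $\Lambda(v)\ge0.8k$, so $h_t\le2g_t$.

If $v<\ell_t$, then $\nu(v)\ge1.1k$, so $\nu^*-\Lambda\le-s_t$. If $v\ge h_t$, then $\nu(v)\le0.9k$, so $\nu^*-\Lambda\le0$. In between, $\nu^*-\Lambda\le(d_t-s_t)^+$. Therefore
$$\int_0^\infty(\nu^*-\Lambda)\,dv\le(d_t-s_t)^+(h_t-\ell_t)-s_t\ell_t.$$
Call round $t$ *critical* if this integral exceeds $k\theta$. A critical round has $h_t>\theta$ and $h_t>\ell_t$, so
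$$\int_0^\infty(\nu^*-\Lambda)\,dv\le h_t(\gamma_td_t-s_t)^+\le h_t\,(T(a_t)-s_t)^+.\tag{4}$$

*Step 2: a critical round is rich and has $a_t\le w_t+i_t$.* Some level $v$ has $\nu^*(v)>\Lambda(v)$. This forces $0.9k<\nu^*(v)\le\nu(v)<1.1k$. Hence all scores on $(0,0.9k)$ are positive, and items outside $S^*$ cover less than $0.2k$ of that interval. So round $t$ is rich. Looking at $(0,0.8k)$, we also see that at least $0.6k$ items of $S^*$ have score at least $h_t$.

Let $u<t$ be an accurate main round with $\ell_u<h_t$. In round $u$ these items had score above $\ell_u$, so their intervals lay in $(0,1.2k)$. They therefore covered at least $0.3k$ of $(0,0.9k)$, and round $u$ was rich. This gives $a_t\le w_t+i_t$.

Put $Y_t=(w_t/12-\lambda-s_t)^+$ if round $t$ is rich, and $Y_t=0$ otherwise. In a critical round, $(T(a_t)-s_t)^+\le\delta k+i_t+Y_t$. Using (4) and $h_t\le2\min\{g_t,R\}$, every accurate round satisfies
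$$X_t\le(1+O(\delta))\,kg_t+k\delta^2R+2Ri_t+2RY_t.\tag{5}$$

*Step 3: rich rounds select items of $S^*$.* By Lemma 2(b), a rich round increases $s_t$ with probability at least $0.3(1-\delta^6)(1-\delta)^2\ge1/4$. Since $e^{1/6}(\frac34+\frac1{4e})<1$, the process $\exp(w_t/6-s_t)$ is a supermartingale that starts at or below $1$. Stop it at the $(j+1)$-st rich round, where $w_t=j$. Using $y^+\le e^y$, that round contributes at most $\delta e^{-j/12}$ to $\mathbb E\sum_tY_t$. Hence $\mathbb E\sum_tY_t\le13\delta$.

*Step 4: summation.* Use (5) in accurate rounds and $X_t\le kR$ in inaccurate ones. Accuracy is independent of $R$, so $\mathbb E[Ri_t]\le k\delta^6\,\mathbb ER$. The inequality of the lemma thus holds with
$$\epsilon_t=O(\delta)\,\mathbb Eg_t+O(\delta^2)\,\mathbb ER+2\,\mathrm{OPT}\cdot\mathbb EY_t/k.$$
These numbers sum to $O(\delta)\mathrm{OPT}$, by (2), Step 3, and $\sum_t\mathbb Eg_t\le\mathrm{OPT}$. $\square$

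*Proof of Theorem 1.* Every round selects each item with probability at most $(1+2\delta)/k$. Lemma 1(b) therefore gives $H_t\ge((1-1/k)^t-2\delta)\mathrm{OPT}$ for $t\le k$. Lemmas 1(a) and 4 give
$$F_t\ge(1-1/k)F_{t-1}+H_{t-1}/k-\epsilon_t\qquad(t>t_0).$$
Since $F_{t_0}\ge0$ and $t_0\le\delta k$,
$$F_k\ge\frac1k\sum_{t=t_0+1}^k(1-1/k)^{k-t}H_{t-1}-O(\delta)\mathrm{OPT}\ge\big((1-1/k)^{k-1}-O(\delta)\big)\mathrm{OPT}.$$
In the monotone case, Lemma 1(c) gives $F_k\ge(1-(1-1/k)^k-O(\delta))\mathrm{OPT}$ instead.

Now restore step 3(a). By Lemma 2(a), each round it removes would have gained at most $2R$ in conditional expectation. By Lemma 3 and (2), the total loss is at most $2k\delta^2\,\mathbb ER=O(\delta)\mathrm{OPT}$.

Choose $c_0$ so that all the $O(\delta)$ terms add up to at most $\max\{\epsilon,1/k\}/12$. The theorem follows from the elementary bounds
$$(1-1/k)^{k-1}\ge\frac1e+\frac1{12k},\qquad(1-1/k)^k\le\frac1e-\frac1{12k}.\qquad\square$$

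## 4. Optimality of the Ratio 1/e

In this section the algorithm knows the prior and has unlimited computing power. It may query $\Delta(e\mid\psi)$ for any $\psi$, observed or hypothetical. It may also query $f(S,\phi)$ for any $S$ and $\phi$.

**Theorem 2.** *For every $\epsilon>0$ there is $k_0$ such that the following holds for all $n\ge k\ge k_0$. There are a prior on a finite state space and a finite family of non-negative adaptive submodular functions for that prior, such that every randomized algorithm making at most $\exp(k^{1/13}/40)$ queries has value less than $(1/e+\epsilon)\mathrm{OPT}$ on some function of the family.*

In the hard instance all unselected items have essentially the same marginal, and it falls as certain *marked* items are selected. A policy that chooses blindly sees a marginal of about $1+\ln(1-s)$ after taking a fraction $s$ of the items, and so earns at most about $n/e$. An informed policy follows pointers that avoid the marked items, and earns about $n$. We prescribe these marginals, construct a function that has them, and then hide the pointers. The notation of Section 3 is not used here.

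### 4.1. Information Systems

An *information system* on a finite probability space $\Omega$ is a family of random variables $(I_S)_{S\subseteq E}$ such that $I_\emptyset$ is constant and $I_T$ determines $I_S$ whenever $S\subseteq T$. A random set function $g$ is *adapted* if $I_S$ determines $g(S)$. For $e\notin S$ put
$$\Delta_eg(S)=\mathbb E[g(S+e)-g(S)\mid I_S].$$
Monotonicity in $S$ is always meant for every outcome in $\Omega$. The following lemma, proved in the Appendix, lets us work with information systems in place of states.

**Lemma 5.** *For every information system there is a prior under which the states of a set $S$ reveal $I_S$ and nothing more about the outcome. Each adapted $g\ge0$ then defines an objective $f$ with $f(S,\Phi)=g(S)$ and $\Delta(e\mid\psi)=\Delta_eg(\mathrm{dom}(\psi))$. If every $\Delta_eg$ is non-increasing, then $f$ is adaptive submodular.*

### 4.2. The Target Marginals

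Let $N$ be the largest even integer with $N^{13}\le k$. Further items can be made dummies, so it suffices to treat $n=k=N^{13}$ with $N$ large. Put
$$M=N^{12},\qquad b=N^{11},\qquad W=N^7,\qquad r_0=N^3,\qquad\eta=3N^{-4}.$$
An outcome has three parts:

- a set $Z$ of marked items, containing each item independently with probability $1/N$, conditioned on $\big||Z|-M\big|\le W$;
- a uniformly random ordering of $E\setminus Z$;
- an independent, uniformly random set $K$ of $b$ items.

For a set $S$ write $r=n-|S|$ and $c=|Z\setminus S|$. Call $S$ *open* if $K\subseteq S$ or $r\le r_0$, and *closed* otherwise. Let $\mathbf 1_S$ be the indicator that $S$ is open.

For non-empty $S$, the variable $I_S$ reveals $K$ and $Z\cap S$. If $S$ is open, it also reveals $|Z|$ and the ordering up to and including its first item outside $S$. That item is the *pointer*. If there is no such item, the whole ordering is revealed. This is an information system.

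Define $\sigma(0)=0$, and
$$\sigma(j)=(1-b/j)^+\ \ (j\ge1),\qquad\tau(j)=\sum_{i=j+1}^{M+W}\frac{\sigma(i)}i\ \ (j\ge0).$$
Then $\sigma$ is non-decreasing, $\tau$ is non-increasing, and both are $(1/b)$-Lipschitz. Both are constant on $[0,b]$, and
$$\ln\frac{M+W}j-\frac{2b}j\le\tau(j)\le\ln\frac{M+W}j\qquad(b\le j\le M+W).\tag{6}$$
In particular $0\le\tau\le\ln(2N)$.

The target marginal $\mu$ and a first approximation $u$ to the objective are
$$\mu(S)=1-\mathbb E[\tau(c)\mid I_S]-\eta\mathbf 1_S,\qquad u(S)=r\,\mathbb E[\tau(c)\mid I_S]-2\eta\big(|S|\mathbf 1_S+n(r_0-r)^+\big).$$
The marginals of $u$ fall short of the target by $D_e(S)=\mu(S)-\Delta_eu(S)$.

**Lemma 6.** *The function $\mu$ is non-increasing. Each $D_e$ is non-negative and non-decreasing. Moreover, $u(S)-\sum_{e\notin S}D_e(S)\ge-O(n/N)$ for all $S$.*

*Proof.* Selecting $e$ lowers $r$ by one. If $e\in Z$, it also raises $\tau(c)$ by $\sigma(c)/c$. By the tower property,
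$$D_e(S)=\big(1-P_e(S)+\eta\mathbf 1_S\big)+2\eta L_e(S),\qquad P_e(S)=\mathbb E\Big[(r-1)\,\mathbf 1\{e\in Z\}\,\frac{\sigma(c)}c\ \Big|\ I_S\Big].\tag{7}$$
Here $L_e(S)=n$ if $r\le r_0$; $L_e(S)=|S|+1$ if $S$ is closed and $S+e$ is open; and $L_e(S)=0$ otherwise.

The function $L_e$ is non-decreasing. Indeed, suppose that $S$ is closed, $S+e$ is open, and $S\subsetneq T\not\ni e$. Either $n-|T|\le r_0$, or $K\setminus S=\{e\}$ and $T$ is closed with $T+e$ open. In both cases $L_e(T)\ge L_e(S)$.

Given $I_S$ and $c$, the set $Z\setminus S$ is uniform among the $c$-subsets of the unselected items other than the pointer. This is because, for fixed $|Z|$, a given initial segment of the ordering is equally likely under every $Z$ that avoids it. Hence
$$P_e(S)=\begin{cases}(1-1/r)\,\mathbb E[\sigma(c)\mid I_S]&\text{if $S$ is closed, or open with no pointer,}\\0&\text{if $e$ is the pointer,}\\\sigma(c)&\text{if another item is the pointer.}\end{cases}$$
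So $P_e\le1$ and $D_e\ge0$. For $S\subseteq T$ we now check that neither $\mu$ nor $P_e-\eta\mathbf 1$ increases from $S$ to $T$.

*Both sets are closed.* Given $I_S$, the probability that $c=j$ is proportional to $\binom rj(N-1)^{-j}$ on the interval $\big|j+|Z\cap S|-M\big|\le W$. Passing to $T$ replaces $r$ by some $r'\le r$ and can only move the interval to the left. The ratio $\binom{r'}j/\binom rj$ is non-increasing in $j$. So the law of $c$ decreases in the likelihood-ratio order, and hence stochastically. Both claims follow.

*Both sets are open.* Here $c$ is known and does not increase. A pointer remains the pointer until it is selected, and if $S$ has no pointer then neither does $T$. Both claims follow from the formulas.

*$S$ is closed and $T$ is open.* Given $I_S$, the value $c(S)$ lies in an interval of length $2W$, and $c(T)\le c(S)$. Thus
$$\tau(c(T))\ge\mathbb E[\tau(c(S))\mid I_S]-2W/b.$$
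Since $\sigma(c)/r\le1/b$, we also have $P_e(T)\le\sigma(c(T))\le P_e(S)+(2W+1)/b$. Both claims follow from $\eta\ge(2W+1)/b$.

For the last assertion, note that $\sum_{e\notin S}P_e(S)=(r-1)\mathbb E[\sigma(c)\mid I_S]$ and $\sum_{e\notin S}L_e(S)\le(r_0+1)n$. Therefore
$$u(S)-\sum_{e\notin S}D_e(S)\ge r\,\mathbb E[\tau(c)+\sigma(c)-1\mid I_S]-1-O(\eta nr_0).$$
If $c\ge M/8$, then $\sigma(c)\ge1-8/N$. Otherwise $\tau(c)\ge1$ by (6). Finally, $\eta r_0=3/N$. $\square$

### 4.3. An Objective with These Marginals

We make up the shortfall $D_e$ with a lottery that pays a large prize with a very small probability.

**Lemma 7.** *There are an information system on a uniform finite space $\Omega$, an adapted $g\ge0$, and deterministic functions $G$ and $\Gamma$ with the following properties.*

*(a) Every $\Delta_eg$ is non-increasing and at most $2$, and $g(\emptyset)=O(n/N)$.*

*(b) For each fixed $S$, with probability at least $1-e^{-N/10}$ we have $g(S)=G(|S|)$ and $\Delta_eg(S)=\Gamma(|S|)$ for all $e\notin S$.*

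*(c) $\sum_{j<n}\Gamma(j)^+=(1/e+o(1))n$.*

*(d) Some policy has value at least $(1-O(1/N))n$.*

*Proof. Step 1: rounding.* Call $S$ *typical* if $r\le r_0$, or if
$$|K\setminus S|\ge2\quad\text{and}\quad\big||Z\cap S|-|S|/N\big|\le W/2.\tag{8}$$
This is determined by $I_S$. If $r\le r_0$, then $c\le b$, so $u$, $D_e$ and $\mu$ depend only on $|S|$.

Any other typical set is closed, and $L_e$ depends only on its size. For such a set, $c$ is a $\mathrm{Bin}(r,1/N)$ variable conditioned on an event of probability at least $1-2e^{-N/2}$, by Hoeffding's inequality. Dropping the conditioning changes $u$, $D_e$ and $\mu$ by at most $\xi=2^{-N/2}$. So on all typical sets these three quantities are within $\xi$ of deterministic values $\bar u(|S|)$, $\bar D(|S|)\ge0$ and $\bar\mu(|S|)$.

Let $\tilde u$ and $\tilde D_e$ equal $\bar u$ and $\bar D$ on typical sets, and equal $u$ and $D_e$ elsewhere. Put
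$$u'(S)=\tilde u(S)+\bar D(0)|S|,\qquad D'_e(S)=\tilde D_e(S)+2\xi|S|-\bar D(0),\qquad v(S)=u'(S)-\sum_{a\notin S}D'_a(S).$$
By Lemma 6, each $D'_e$ is non-decreasing. It vanishes at $\emptyset$ and is at most $n$. Also
$$\Delta_eu'+D'_e=\mu+O(n\xi),\qquad v\ge-O(n/N),\qquad v(\emptyset)=O(n/N).\tag{9}$$

*Step 2: the lottery.* Independently of everything else, issue a *ticket* with a small rational probability $\zeta\le\xi$. The ticket names a uniform item $a$ and a uniform threshold $y\in(0,n]$. All values of $D'$ are rational, so we may take $y$ from a finite, equally spaced grid that contains the positive ones. All probabilities are then rational, and we split outcomes to make $\Omega$ uniform.

A set $S$ is *called* if a ticket was issued and either $a\in S$ or $D'_a(S)\ge y$. Supersets of called sets are called, and $\emptyset$ is not called. In the new information system, a called set reveals the entire outcome. An uncalled set reveals the old $I_S$ and the fact that it is uncalled. Define
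$$g_0(S)=\begin{cases}v(S)&\text{if $S$ is uncalled,}\\ nr+(n^2/\zeta)\,\mathbf 1\{a\notin S\}&\text{if $S$ is called.}\end{cases}$$
At a called set the marginal of $e$ is $-n-(n^2/\zeta)\mathbf 1\{e=a\}$, and it stays the same on supersets.

Given the old outcome, $S$ is uncalled with probability
$$q(S)=1-\frac{\zeta|S|}n-\frac\zeta{n^2}\sum_{a\notin S}D'_a(S).$$
This is determined by the old $I_S$, so being uncalled does not change the posterior of the old outcome. At an uncalled set we therefore have
$$\Delta_eg_0(S)=-v(S)+\frac1{q(S)}\,\mathbb E\Big[q(S+e)v(S+e)+\big(q(S)-q(S+e)\big)n(r-1)+\sum_{a\notin S+e}\big(D'_a(S+e)-D'_a(S)\big)\ \Big|\ I_S\Big].\tag{10}$$
As $\zeta\to0$ we have $q\to1$, and (10) tends to $\Delta_eu'(S)+D'_e(S)$. By (9), we can fix $\zeta$ so that $|\Delta_eg_0-\mu|\le n^2\xi$ at all uncalled sets. Finally put
$$g(S)=g_0(S)+n^2\xi\,(n^2-|S|^2)+Cn/N,$$
where the constant $C$ is large enough that (9) gives $g\ge0$. At uncalled sets,
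$$|\Delta_eg-\mu|\le1/N.\tag{11}$$

*Step 3: verification.*

(a) The marginal of the concave term falls by $2n^2\xi$ with each added item. Since $\mu$ is non-increasing, this settles the comparison of two uncalled sets. At called sets the marginals of $g_0$ are constant and at most $-n$, which is below every marginal of $g_0$ at an uncalled set. The remaining claims follow from $\mu\le1$, (9) and (11).

(b) Suppose that $S$ is uncalled, and that either $r\le r_0$ or (8) holds with $3$ in place of $2$ and $W/4$ in place of $W/2$. Then $S$ and every $S+e$ are typical, for all outcomes consistent with $I_S$. So $g(S)$ and every term of (10) depend only on $|S|$. This defines $G$ and $\Gamma$. The supposition fails with probability at most
$$\zeta+2e^{-N/8}/(1-2e^{-2N})+b^2(1-r_0/n)^{b-2}\le e^{-N/10}.$$
The second term is Hoeffding's bound, adjusted for the conditioning on $|Z|$. The third bounds the probability that $S$ contains $b-2$ items of $K$ when $r>r_0$, and we used $br_0/n=N$.

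(c) By (11), $|\Gamma(j)-\bar\mu(j)|\le2/N$. Fix $s\in(0,1)$. By (6) and the concentration of $\mathrm{Bin}(r,1/N)$, we have $\bar\mu(\lfloor sn\rfloor)\to1+\ln(1-s)$. Bounded convergence gives
$$\frac1n\sum_{j<n}\Gamma(j)^+\to\int_0^1(1+\ln(1-s))^+\,ds=\frac1e.$$

(d) Select any item, then the rest of $K$, and then the pointer for as long as there is one. Stop at once if the current set is called. This policy selects at most $b+1$ marked items. So whenever it makes a selection, every possible value of $c$ is at least $M-W-b-1$. By (6) and (11), each selection has marginal $1-O(1/N)$. If no ticket is issued, the policy selects all unmarked items, and there are at least $n-M-W$ of them. Now apply (1). $\square$

### 4.4. Hiding the Pointers

An algorithm that knows the prior of Lemma 7 could follow the pointers itself. To prevent this, we let each item display its state in many copies of the system, only one of which affects the objective.

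*Proof of Theorem 2.* Take $\Omega$, $(I_S)$ and $g$ from Lemma 7. Let $\chi$ be a uniformly random permutation of $\Omega$, and define a new information system by
$$I^*_S(\chi)=\big(I_S(\chi(i))\big)_{i\in\Omega}.$$
Lemma 5 turns it into a prior. For $i\in\Omega$, let $g_i(S)$ be the value of $g(S)$ at the outcome $\chi(i)$, and let $f_i$ be the corresponding objective. The prior does not depend on $i$.

Given $I^*_S$, the permutation $\chi$ is uniform among those that send each index into a prescribed level set of $I_S$. So $\chi(i)$ is uniform on its level set, and $\Delta_eg_i(S)$ equals $\Delta_eg(S)$ evaluated at $\chi(i)$. By Lemma 7(a) and (d), each $f_i$ is adaptive submodular and has $\mathrm{OPT}\ge(1-o(1))n$.

Consider an algorithm that makes at most $Q=\lfloor e^{N/20}\rfloor$ queries. Fix its random bits and the true realization, with permutation $\chi$. Define a *reference run*, limited to $Q$ queries, in which a query about states on a set $S$ is answered by $G(|S|)$ or $\Gamma(|S|)$ according to its type. Queries about impossible states, or about the marginal of an item already in $S$, receive their true answers, which do not depend on $i$. Thus the reference run does not depend on $i$.

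Now choose $i$ uniformly. Each remaining query of the reference run specifies states consistent with some fixed permutation $\chi'$. The outcome $\chi'(i)$ is uniform on $\Omega$, however the query was chosen. By Lemma 7(b), the true answer differs from the reference answer with probability at most $e^{-N/10}$. The same bound, applied to $\chi(i)$, holds for the marginal of each of the at most $n$ selections in the reference run.

So with probability at least $1-(Q+n)e^{-N/10}=1-o(1)$, the true run equals the reference run and its marginals sum to at most $\sum_j\Gamma(j)^+$. In all cases they sum to at most $2n$. Average over the random bits and the realization. By (1) and Lemma 7(a) and (c), the algorithm's value, averaged over $i$, is at most $(1/e+o(1))n$. This bound therefore holds for some $f_i$. The theorem follows because $N\ge k^{1/13}/2$ for the original $k$. $\square$

## 5. Conclusion

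With polynomially many value queries, the best ratio for non-monotone adaptive submodular maximization under a cardinality constraint is exactly $1/e$, and $O(n\log^4k)$ queries attain it. The adaptive problem is thus strictly harder to approximate than its non-adaptive counterpart.

We do not know whether $O(n)$ queries suffice for the ratio $1/e$. The hard instances have correlated states, and a single state takes more than polynomially many bits to describe. Theorem 2 bounds the number of queries in terms of the number of items. It leaves open whether larger ratios are possible for independent states, small state spaces, or pointwise submodular objectives.

## 6. Appendix

### 6.1. Proof of Lemma 2

Write $d=d_t$ and $\beta=\beta_t$. Since $\delta k\le d\le k/10$, we have $20\lambda\le B\le3\lambda/\delta$. Also $1-2/B^2\le\kappa/k\le1$, so $(k/\kappa)^B\le2$.

When a draw at position $\rho$ is tested, each step moves up with probability $\rho/(2n)$ and down with probability $\kappa/(2n)$. By the gambler's ruin formulas, the test passes with probability
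$$z(\rho)=\frac1{1+(\rho/\kappa)^B},$$
and the expected number of moves is at most $\min\{B^2,\ B(\rho+\kappa)/|\rho-\kappa|\}$. Each move takes at most $4n/k$ steps in expectation.

The choice of $\kappa$ gives $\int_0^\infty z=\kappa(\pi/B)/\sin(\pi/B)=k$. Moreover,
$$1-z(\rho)\le2e^{-Bd/k}\le\delta\quad(\rho\le k-d),\qquad\int_{1.1k}^\infty z\le\frac{1.1^{1-B}\,k}{B-1}\le\delta k.\tag{12}$$
Put $J=\int_0^\beta z$. Given the markers, the returned position has density
$$z(\rho)\,\frac{1-(1-J/n)^m}J\qquad(0<\rho<\beta).$$
This never exceeds $m/n$. For accurate markers we have $(1-\delta)k\le J\le k$ and $(1-J/n)^m\le\delta$. The density then lies between $(1-\delta)z(\rho)/k$ and $1/((1-\delta)k)$. Together with (12), this proves (b). Part (a) follows from
$$\frac1{(1-\delta)k}+\frac{\delta^6m}n\le\frac{1+2\delta}k.$$

For (c), the draws made outside the tests cost at most $2m$. Algorithm 2 makes at most $n/J$ candidate draws in expectation. So for accurate markers, the expected cost of the tests is at most
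$$\frac1J\cdot\frac{4n}k\int_0^{1.2k}\min\Big\{B^2,\frac{2.2kB}{|\rho-\kappa|}\Big\}d\rho=O\Big(\frac nkB\log B\Big)=O\Big(\frac{n\lambda^2}d\Big).$$
For arbitrary markers, the expected cost of the round is at most $2m+4mB^2\beta/k$. Since $\beta/n$ is the $j$-th smallest of $m$ uniform variables, with $j=\lceil1.15\,mk/n\rceil$, we have
$$\mathbb E\beta^2=\frac{n^2j(j+1)}{(m+1)(m+2)}=O(k^2).$$
By Cauchy–Schwarz, inaccurate outcomes contribute $O(m\delta^6+mB^2\delta^3)=O(n/k)$. $\square$

### 6.2. Proof of Lemma 5

Encode the values of all the $I_U$ as residues modulo a large integer. Draw an outcome $\omega$. Independently for each non-empty $U\subseteq E$, choose residues $(y_{U,e})_{e\in U}$ uniformly, subject to their sum being $I_U(\omega)$. The state of $e$ is $(y_{U,e})_{U\ni e}$.

The states of $S$ determine $I_S$. For $U\subseteq S$, the law of the shares of $U$ depends on $\omega$ only through $I_U$, and hence only through $I_S$. For $U\not\subseteq S$, the shares held by $S$ are independent uniform residues. So conditioning on the states of $S$ gives the same posterior on $\Omega$ as conditioning on $I_S$.

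Let $f(S,\phi)$ be the value of $g(S)$ determined by the states that $\phi$ assigns to $S$. Let it be $0$ if those states have probability zero. The formula for the marginals follows. Any two partial realizations $\psi\subseteq\psi'$ of positive probability arise from a common outcome, which gives the last assertion. $\square$

## References

- Abdi, H., K. Banihashem, M. T. Hajiaghayi, S. Kintali, D. Mittal. 2026. Optimal submodular secretary and beyond. arXiv:2611.17292.
- Aggarwal, V., D. Du. 2026. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072.
- Buchbinder, N., M. Feldman. 2024. Constrained submodular maximization via new bounds for DR-submodular functions. *STOC*.
- Buchbinder, N., M. Feldman, J. Naor, R. Schwartz. 2014. Submodular maximization with cardinality constraints. *SODA*.
- Buchbinder, N., M. Feldman, J. Naor, R. Schwartz. 2015. A tight linear time (1/2)-approximation for unconstrained submodular maximization. *SIAM J. Comput.* 44.
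- Buchbinder, N., M. Feldman, R. Schwartz. 2017. Comparing apples and oranges: Query trade-off in submodular maximization. *Math. Oper. Res.* 42.
- Feige, U., V. Mirrokni, J. Vondrák. 2011. Maximizing non-monotone submodular functions. *SIAM J. Comput.* 40.
- Golovin, D., A. Krause. 2011. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *J. Artif. Intell. Res.* 42.
- Gotovos, A., A. Karbasi, A. Krause. 2015. Non-monotone adaptive submodular maximization. *IJCAI*.
- Ito, M., A. Saito, T. Nishizeki. 1987. Secret sharing scheme realizing general access structure. *IEEE Globecom*.
- Mirzasoleiman, B., A. Badanidiyuru, A. Karbasi, J. Vondrák, A. Krause. 2015. Lazier than lazy greedy. *AAAI*.
- Tang, S. 2020. Beyond pointwise submodularity: Non-monotone adaptive submodular maximization in linear time. arXiv:2008.05004.
- Tang, S., J. Yuan. 2022. Partial-monotone adaptive submodular maximization. arXiv:2207.12840.
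- Vondrák, J. 2013. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.* 42.
- Wald, A. 1945. Sequential tests of statistical hypotheses. *Ann. Math. Statist.* 16.
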